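# Sharp Limits for Estimating the Expected Conditional Correlation from Machine Learning Fits under Conditional Normality

Claude

*Autonomous unpublished manuscript*

## Abstract

The expected conditional correlation is a natural edge weight for a nonparametric graphical model. Xiang & Simon (2020) estimate it at the root-$n$ rate when two conditional means, two conditional variances and a conditional covariance are all learned faster than $n^{-1/4}$. We study how far this requirement can be relaxed when the pair of features is normal given the others. The mean function is arbitrary, and so is the covariance function, subject to bounds on its eigenvalues.

Suppose the fits come from a separate sample and the means have error $O(n^{-1/4})$. Write $\varepsilon_a,\varepsilon_b,\varepsilon_c$ for the $L_2$ errors of the two variances and the covariance. We show that:

1. Knowing any one of these three functions permits root-$n$ estimation.
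2. If the variance fits are uniformly consistent at a polynomial rate, however slow, the minimax error has order $n^{-1/2}+\min(\varepsilon_a\varepsilon_b,\varepsilon_c^2)$.
3. With only $L_2$ guarantees and $\varepsilon_a=\varepsilon_b=\varepsilon_v$, root-$n$ estimation is possible exactly when $\varepsilon_v\min(\varepsilon_v,\varepsilon_c)=O(n^{-1/2})$.
4. If one of the three fits is exact but we are not told which, the minimax error has order $n^{-1/4}$.

All four results come from a wave equation satisfied by the bivariate normal density.

## 1. Introduction

To weight an edge between features $Y$ and $Z$, one needs a standardized summary of their association given the remaining features $X$. An obvious candidate is the *expected conditional correlation*

$$\Psi_2(P)=\mathrm E\left[\frac{\mathrm{Cov}(Y,Z\mid X)}{\sqrt{\mathrm{Var}(Y\mid X)\,\mathrm{Var}(Z\mid X)}}\right].$$

Xiang & Simon (2020) gave a one-step estimator of $\Psi_2$. Their Theorem 3 asks that five regression functions each be estimated with $L_2$ error $o_p(n^{-1/4})$, and they note that the estimator is not doubly robust. The three second-moment regressions are the main obstacle, and largely for this reason they recommend a different measure.

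It is natural to ask which of these regressions are really needed. Without distributional assumptions, both variances must be learned at rate $n^{-1/4}$ (Proposition 2). We consider the setting of their two main simulation designs, where $(Y,Z)$ is normal given $X$, and we allow all five functions to vary freely with $X$. Normality does nothing for the one-step estimator, whose bias depends only on the first two conditional moments. It does change what other estimators can achieve.

The table summarizes this for mean errors $O(n^{-1/4})$, a common variance error $\varepsilon_v$, and covariance error $\varepsilon_c$. The conditional covariance matrix has eigenvalues bounded above and below throughout.

| Model | Quantity that must be $O(n^{-1/2})$ for root-$n$ estimation | Status |
|---|---|---|
| No normality | $\varepsilon_v\max(\varepsilon_v,\varepsilon_c)$ | necessary |
| Conditionally normal | $\varepsilon_v\min(\varepsilon_v,\varepsilon_c)$ | necessary and sufficient |
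| Conditionally normal, variance errors also uniformly at most $n^{-\delta}$, with $\varepsilon_v\le n^{-\delta}$ | $\min(\varepsilon_v,\varepsilon_c)^2$ | necessary and sufficient |

In the last setting we find the whole minimax rate, allowing unequal variance errors and general mean errors. We also show that the freedom to rely on any one of three regressions has a price: not knowing which is correct turns $n^{-1/2}$ into $n^{-1/4}$.

## 2. Related Work

We use the structure-agnostic framework of Balakrishnan et al. (2023), in which an estimator is given fitted functions and bounds on their errors. They showed that first-order debiasing is rate-optimal for the expected conditional covariance. Jin & Syrgkanis (2025) extended this to many linear functionals of regressions. Gu et al. (2026) study a different oracle, which also supplies the learner's function class; our lower bounds do not address that setting.

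The closest work concerns the effect of a known noise distribution. Jin et al. (2025) show that in the partially linear model, normal treatment noise is a barrier to improving on first-order debiasing. For $\Psi_2$, normality instead permits an improvement. Bonhomme et al. (2024) construct moments that are orthogonal to any order in conditional likelihood models, provided the higher-order scores have an invertible covariance matrix. That matrix is singular here at order two, and our lower bounds quantify the obstruction. To our knowledge, neither the rates below nor the one-observation estimator of Proposition 1 have appeared before.

Several ingredients are classical.

- The mean of $U\,\mathrm{sgn}\,V$ for normal pairs goes back to Bussgang (1952), and Li (2018) uses it to estimate correlations. The arcsine formula is due to Sheppard (1899).
- Adding noise and then extrapolating is the idea behind SIMEX (Cook & Stefanski, 1994).
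- The differential identity we use follows from Price (1958), and identities of this kind are known to affect estimation in normal mixtures (Ho & Nguyen, 2016).
- Normal mixtures over the covariance matrix need not be identifiable (see Letac & Massam, 2020). Our example rests on Archimedes' hat-box theorem and is a form of the mean value theorem of Ásgeirsson (1937).
- Priors on fine partitions are standard in functional estimation (Birgé & Massart, 1995; Robins et al., 2009), as is the duality between estimability and testing (van der Vaart, 1991).

## 3. The Model and the Fits

We observe $n$ i.i.d. copies of $(Y,Z,X)$, where $X$ is Euclidean with an unknown and unrestricted law. Write

$$\Sigma=\begin{pmatrix}a&c\\c&b\end{pmatrix},\qquad \rho(\Sigma)=\frac c{\sqrt{ab}},\qquad \mathcal S_K=\{\Sigma:K^{-1}I\preceq\Sigma\preceq KI\},$$

with $K\ge4$ fixed. The symbols $\lesssim,\gtrsim,\asymp$ and $O(\cdot)$ hide constants that depend only on $K$, unless indicated otherwise.

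**Assumption 1** *Given $X=x$, the pair $(Y,Z)$ is $N(\mu(x),\Sigma(x))$ with $\Sigma(x)\in\mathcal S_K$. Fits $\hat\mu(x)\in\mathbb R^2$ and $\hat\Sigma(x)\in\mathcal S_K$ are obtained from a separate sample and are treated as fixed.*

Thus $\Psi_2=\mathrm E\,\rho(\Sigma(X))$. The residuals and errors are

$$(U,V)=(Y,Z)-\hat\mu(X),\qquad m=\mu-\hat\mu,\qquad \Delta_a=a-\hat a,\quad\Delta_b=b-\hat b,\quad\Delta_c=c-\hat c.$$

### 3.1. Minimax Error

For $\varepsilon=(\varepsilon_\mu,\varepsilon_a,\varepsilon_b,\varepsilon_c)\in[0,1]^4$, let $\mathcal P(\varepsilon)$ contain the laws satisfying Assumption 1 for which the $L_2(P)$ norms of $|m|,\Delta_a,\Delta_b,\Delta_c$ are at most the respective entries of $\varepsilon$. Let $\mathcal P(\varepsilon;\eta)$ be the subclass on which $|\Delta_a|,|\Delta_b|\le\eta$ almost surely. For any such class, define

$$\mathcal R_n(\mathcal P)=\sup_{\hat\mu,\hat\Sigma}\ \inf_{\hat\Psi}\ \sup_{P\in\mathcal P}\mathrm E_P\big|\hat\Psi-\Psi_2(P)\big|.$$

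The estimator may use the fits and the class. Lower bounds on $\mathcal R_n$ also apply to every larger model, including the nonparametric one.

### 3.2. A Wave Equation

Let $\varphi_\Sigma$ be the $N(0,\Sigma)$ density. Differentiating its characteristic function $\exp\{-(at_1^2+2ct_1t_2+bt_2^2)/2\}$ gives

$$\Box\varphi_\Sigma=0,\qquad\text{where }\ \Box=\partial_a\partial_b-\tfrac14\partial_c^2.\tag{1}$$

The mean of a statistic of one centered normal observation therefore solves (1). The target does not, since $\Box\rho=\rho/(4ab)$.

At a nonzero correlation, then, the bias of such a statistic must contain a term in $\Delta_a\Delta_b$ or a term in $\Delta_c^2$. Section 4 shows that we may choose which. Section 5 shows that no estimator, of any form, avoids both.

## 4. Estimating the Parameter

Each estimator below is the sample average of a statistic $T(X,U,V)$. All fits are evaluated at $X$.

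### 4.1. Double Robustness in the Variances

Define

$$T^{v}=\sqrt{\frac\pi2}\left(\frac{U\,\mathrm{sgn}\,V}{\sqrt{\hat a}}+\frac{V\,\mathrm{sgn}\,U}{\sqrt{\hat b}}\right)-\frac{UV}{\sqrt{\hat a\hat b}}.$$

This statistic uses no covariance fit. When $m=0$, its conditional bias is exactly

$$-\rho\,\big(1-\sqrt{a/\hat a}\big)\big(1-\sqrt{b/\hat b}\big).\tag{2}$$

### 4.2. Relying on the Covariance Alone

It is less obvious that the covariance can stand in for both variances. For a standard normal $G$, put

$$\kappa(t)=2\,\mathrm E\big[(1+e^{G^2-t})\mathbb 1\{G^2\le t\}\big],\qquad T^0=\mathrm{sgn}(\hat c)\,\{1-\kappa(-UV/\hat c)\},$$

with $T^0=0$ if $\hat c=0$. Note that $0\le\kappa\le4$, and that $\kappa(t)=0$ for $t\le0$.

**Proposition 1** *If $(U,V)\sim N(0,\Sigma)$ with $\Sigma$ positive definite and $c=\hat c$, then $\mathrm E\,T^0=\rho(\Sigma)$, whatever the variances are.*

To remove the first-order effect of an error in $\hat c$, set

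$$T^c=T^0-\lambda\,(UV-\hat c),\qquad \lambda=\partial_c\Big\{\int T^0\varphi_\Sigma-\rho(\Sigma)\Big\}\Big|_{\Sigma=\hat\Sigma}.$$

The derivative holds $T^0$ fixed, so $\lambda$ is computable from the fits.

### 4.3. Using Slowly Converging Variance Fits

Fix an integer $k\ge1$, and let $h_i=K+i$ for $1\le i\le k$. Define

$$A_{ij}=\begin{pmatrix}h_i&-\hat c\\-\hat c&h_j\end{pmatrix},\qquad S_{ij}=2\pi\hat c\,\varphi_{A_{ij}}(U,V)+\frac\pi2\,\mathrm E_\xi\,\mathrm{sgn}\{(U+\xi_1)(V+\xi_2)\},$$

where the expectation is over $\xi\sim N(0,A_{ij})$ only. The added noise cancels the fitted covariance but inflates the variances. We undo the inflation by extrapolation. Let the weights $w_i(t)$ solve

$$\sum_{i=1}^k w_i(t)\,(t+h_i)^{-1/2-l}=t^{-1/2-l},\qquad l=0,\dots,k-1,\tag{3}$$

and put $T^{(k)}=\sum_{i,j}w_i(\hat a)w_j(\hat b)S_{ij}$.

**Theorem 1** *Let $\hat\Psi^v,\hat\Psi^c,\hat\Psi^{(k)}$ be the sample averages of $T^v,T^c,T^{(k)}$. Uniformly over all fits and all $P\in\mathcal P(\varepsilon)$,*

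$$\begin{aligned}
\mathrm E|\hat\Psi^v-\Psi_2|&\lesssim n^{-1/2}+\varepsilon_\mu^2+\varepsilon_a\varepsilon_b,\\
\mathrm E|\hat\Psi^c-\Psi_2|&\lesssim n^{-1/2}+\varepsilon_\mu^2+\varepsilon_c(\varepsilon_a+\varepsilon_b+\varepsilon_c),\\
\mathrm E|\hat\Psi^{(k)}-\Psi_2|&\lesssim_k n^{-1/2}+\varepsilon_\mu^2+\varepsilon_c^2+\mathrm E|\Delta_a|^k+\mathrm E|\Delta_b|^k.
\end{aligned}$$

In particular, if $\varepsilon_\mu\lesssim n^{-1/4}$, then any one of $a,b,c$ being known gives the root-$n$ rate. The other two fits may be inconsistent.

## 5. Limits on Further Improvement

### 5.1. The Minimax Rate

Define

$$r_n(\varepsilon)=n^{-1/2}+\min(\varepsilon_\mu^2,\ \varepsilon_a+\varepsilon_b+\varepsilon_c)+\min(\varepsilon_a\varepsilon_b,\ \varepsilon_c^2).$$

**Theorem 2** *For all $n$, all $\varepsilon\in[0,1]^4$ and all $\eta\ge\max(\varepsilon_a,\varepsilon_b)$,*

$$\mathcal R_n(\mathcal P(\varepsilon))\ge\mathcal R_n(\mathcal P(\varepsilon;\eta))\gtrsim r_n(\varepsilon).$$

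*This bound is attained in each of the following cases.*

*(i) If $\varepsilon_c^2\ge\varepsilon_a\varepsilon_b$, then $\mathcal R_n(\mathcal P(\varepsilon))\asymp r_n(\varepsilon)$.*

*(ii) If $\eta\le n^{-\delta}$ for a fixed $\delta>0$, then $\mathcal R_n(\mathcal P(\varepsilon;\eta))\asymp_\delta r_n(\varepsilon)$.*

The last term of $r_n$ comes from an exact coincidence. Covariance matrices spread along a suitable segment give the same normal mixture as matrices spread over a suitable ellipse, although their average correlations differ.

### 5.2. Mean Square Guarantees Alone

The uniform bound in case (ii) cannot be dropped.

**Theorem 3** *Let $\varepsilon\in[0,1]^4$ depend on $n$, with $\varepsilon_a=\varepsilon_b=\varepsilon_v$. Then $\mathcal R_n(\mathcal P(\varepsilon))=O(n^{-1/2})$ if and only if*

$$\min(\varepsilon_\mu^2,\ \varepsilon_v+\varepsilon_c)+\varepsilon_v\min(\varepsilon_v,\varepsilon_c)=O(n^{-1/2}).$$

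For example, take $\varepsilon_\mu=\varepsilon_c=n^{-1/4}$ and $\varepsilon_v=n^{-1/100}$. Root-$n$ estimation is possible if the variance bound holds uniformly in $x$. It is impossible if that bound holds only in $L_2$.

### 5.3. Not Knowing Which Fit to Trust

For $e\in[0,1]$, consider the three classes

$$\mathcal U_a=\mathcal P(n^{-1/4},0,e,e),\qquad\mathcal U_b=\mathcal P(n^{-1/4},e,0,e),\qquad\mathcal U_c=\mathcal P(n^{-1/4},e,e,0).$$

By Theorems 1 and 2, each has minimax error of order $n^{-1/2}$. Their union is harder.

**Theorem 4** *For all $n$ and all $e\in[0,1]$,*

$$\mathcal R_n(\mathcal U_a\cup\mathcal U_b\cup\mathcal U_c)\asymp\mathcal R_n(\mathcal U_a\cup\mathcal U_c)\asymp n^{-1/2}+e\,n^{-1/4}.$$

*One estimator, which does not use $e$, attains the upper bound. The lower bound holds even when the means are known.*

A triply robust estimator therefore exists. When the incorrect fits may have errors of constant order, its best possible rate is $n^{-1/4}$.

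### 5.4. The Role of Normality

The following benchmark is a routine application of the same lower bound method.

**Proposition 2** *Enlarge $\mathcal P(\varepsilon)$ by allowing the conditional law to be a mixture of two normals, with $\mu$ and $\Sigma$ still denoting its mean and covariance. Then the minimax error is $\gtrsim\varepsilon_a^2+\varepsilon_b^2+\varepsilon_c(\varepsilon_a+\varepsilon_b)$, even when $\varepsilon_\mu=0$.*

## 6. Discussion

Under conditional normality, the second-moment regressions in the theorem of Xiang & Simon (2020) can substitute for one another, and Theorems 2–4 show where this substitution stops. Proposition 2 shows that the gain depends on the distributional assumption, which we impose on one pair of features at a time.

Our results concern rates, and we do not claim that the estimators are efficient. The lower bounds involving fitting error are built around a nonzero correlation, so they do not describe testing conditional independence. Finally, when only $L_2$ guarantees are available and $\varepsilon_c<\varepsilon_v$, we have located the root-$n$ threshold but have not found the exact rate beyond it.

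## Supplementary Material

### A. Proofs of Proposition 1 and Theorem 1

**Proof of Proposition 1.** The case $c=0$ is immediate. Otherwise let $r=1/|\rho|>1$. The variables $\zeta_\pm=(U/\sqrt a\pm V/\sqrt b)/\sqrt{2(1\pm\rho)}$ are independent standard normals, and

$$UV/\sqrt{ab}=\{(1+\rho)\zeta_+^2-(1-\rho)\zeta_-^2\}/2.$$

In polar coordinates, $-UV/c$ therefore has the law of $W(r\cos\theta-1)$. Here $W\sim\mathrm{Exp}(1)$ and $\theta\sim\mathrm{Unif}[0,\pi]$ are independent.

On $[0,\infty)$, the function $\kappa$ is the convolution of $2(1+e^{-t})$ with the $\chi^2_1$ density. Its Laplace transform at $z$ is thus $2\{z^{-1}+(1+z)^{-1}\}(1+2z)^{-1/2}$. For $u>1$, taking $z=1/(u-1)$ gives

$$\mathrm E\,\kappa((u-1)W)=\frac{2\sqrt{1+2z}}{1+z}=\frac{2\sqrt{u^2-1}}u.$$

The variable $r\cos\theta$ has density $1/(\pi\sqrt{r^2-u^2})$ on $(-r,r)$. Substituting $v=u^2$,

$$\mathrm E\,\kappa(-UV/c)=\frac1\pi\int_1^{r^2}\frac{1-1/v}{\sqrt{(v-1)(r^2-v)}}\,dv=1-\frac1r.$$

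Hence $\mathrm E\,T^0=\mathrm{sgn}(c)/r=\rho$. ∎

**Proof of Theorem 1.** Splitting the error by conditioning on the covariates gives, for the sample average $\bar T$ of any statistic,

$$\mathrm E|\bar T-\Psi_2|\le\sqrt{\mathrm E\,\mathrm{Var}(T\mid X)/n}+\mathrm E\big|\mathrm E(T\mid X)-\rho(\Sigma(X))\big|+n^{-1/2}.\tag{4}$$

We also use a smoothing fact. Let $T(u,v)$ be bounded, with $T(-u,-v)=T(u,v)$, and let $g(m,\Sigma)$ be its mean under $N(m,\Sigma)$. Differentiating the density shows that all derivatives of $g$ of order at most two are $O(\sup|T|)$ on $\mathbb R^2\times\mathcal S_{2K}$. Since $g$ is even in $m$,

$$|g(m,\Sigma)-g(0,\Sigma)|\lesssim\sup|T|\cdot|m|^2.\tag{5}$$

All three statistics satisfy $\mathrm{Var}(T\mid X)\lesssim1+|m|^2$, with a constant depending on $k$ for $T^{(k)}$. This follows from $\mathrm{Var}(UV\mid X)\lesssim1+|m|^2$ and the bounds on $\lambda$ and $w_i$ below. By (4) and the Cauchy–Schwarz inequality, it remains to bound the conditional biases. We fix $x$.

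*The statistic $T^v$.* Regressing $U$ on $V$ gives

$$\mathrm E[U\,\mathrm{sgn}\,V]=m_1\{2\Phi(m_2/\sqrt b)-1\}+c\sqrt{\frac2{\pi b}}\,e^{-m_2^2/(2b)}=c\sqrt{\frac2{\pi b}}+O(|m|^2),$$

where $\Phi$ is the standard normal distribution function. The symmetric formula holds for $V\,\mathrm{sgn}\,U$, and $\mathrm E[UV]=c+m_1m_2$. The bias is therefore (2) plus $O(|m|^2)$. The quantity (2) is $O(|\Delta_a\Delta_b|)$.

*The statistic $T^c$.* Let $\beta_0(a,b,c)=\int T^0\varphi_\Sigma-\rho(\Sigma)$. Its derivatives of order at most two are $O(1)$ on the convex set $\mathcal S_{2K}$, so $\lambda=O(1)$. By (5), the bias is $\beta_0(a,b,c)-\lambda\Delta_c+O(|m|^2)$.

If $|\Delta_c|>1/(2K)$, the first two terms are $O(1)=O(\Delta_c^2)$. Otherwise the matrix with entries $(a,b,\hat c)$ lies in $\mathcal S_{2K}$, and $\beta_0$ vanishes there by Proposition 1. Taylor's theorem then gives

$$\beta_0(a,b,c)=\Delta_c\,\partial_c\beta_0(a,b,\hat c)+O(\Delta_c^2)=\lambda\Delta_c+O\{|\Delta_c|(|\Delta_a|+|\Delta_b|+|\Delta_c|)\}.$$

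*The statistic $T^{(k)}$.* We have $|c|,|\hat c|\le K/2$, so $A_{ij}\succeq I$. Each $S_{ij}$ is thus bounded and even. The matrix $\Sigma+A_{ij}$ has off-diagonal entry $\Delta_c$. Put $d_{ij}=\sqrt{(a+h_i)(b+h_j)}$, and note that $|\Delta_c|/d_{ij}\le K/(K+1)$. When $m=0$, normal convolution and Sheppard's formula give

$$\mathrm E\,S_{ij}=\frac{\hat c}{\sqrt{d_{ij}^2-\Delta_c^2}}+\arcsin\frac{\Delta_c}{d_{ij}}=\frac c{d_{ij}}+O(\Delta_c^2).$$

The system (3) is a column-scaled Vandermonde system with distinct nodes $(t+h_i)^{-1}$. Its solution is continuous, and hence bounded, on $[1/K,K]$. It makes $\sum_iw_i(\hat a)(a+h_i)^{-1/2}$ and $a^{-1/2}$ agree through their first $k-1$ derivatives at $a=\hat a$. These two functions therefore differ by $O_k(|\Delta_a|^k)$, and the same holds for $b$. Summing over $i,j$ and using (5), the bias is $O_k(|m|^2+\Delta_c^2+|\Delta_a|^k+|\Delta_b|^k)$. ∎

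### B. A Reduction to Two Mixtures

Put

$$J=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad\Sigma_0=I+\tfrac12J,$$

and use the constant fits $\hat\mu=0$ and $\hat\Sigma=\Sigma_0$. Call a prior $\pi$ on $(m,\Sigma)\in\mathbb R^2\times\mathcal S_K$ *admissible for* $\varepsilon$ if the $\pi$-means of $|m|^2,\Delta_a^2,\Delta_b^2,\Delta_c^2$ are at most half of $\varepsilon_\mu^2,\varepsilon_a^2,\varepsilon_b^2,\varepsilon_c^2$, respectively. Unless stated otherwise, our priors have $m=0$.

**Lemma 1** *For $j=0,1$, let $\pi_j$ be admissible for $\varepsilon^{(j)}$. Write $Q_j=\int N(m,\Sigma)\,d\pi_j$ and $\bar\rho_j=\int\rho\,d\pi_j$. Then*

$$\mathcal R_n\big(\mathcal P(\varepsilon^{(0)})\cup\mathcal P(\varepsilon^{(1)})\big)\ge\tfrac12|\bar\rho_1-\bar\rho_0|\,\{1-\mathrm{TV}(Q_0^n,Q_1^n)\}.$$

*If $|\Delta_a|,|\Delta_b|\le\eta$ under both priors, the same bound holds for the classes $\mathcal P(\varepsilon^{(j)};\eta)$.*

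**Proof.** We may clip the estimator to $[-1,1]$. Let $X$ be uniform on a unit interval, divided into $N$ equal cells. Under hypothesis $j$, draw the value of $(m,\Sigma)$ on each cell independently from $\pi_j$.

Let $N\to\infty$ with $n$ fixed. By the law of large numbers, the resulting law belongs to $\mathcal P(\varepsilon^{(j)})$ with probability tending to one, and $\Psi_2\to\bar\rho_j$ in probability. With probability at least $1-n^2/N$, the observations fall in distinct cells. Given such covariates, the responses are i.i.d. from $Q_j$.

The loss is bounded, so the worst-case risk is at least $\mathrm E_j|\hat\Psi-\bar\rho_j|$, where $\mathrm E_j$ refers to $(\mathrm{Unif}\otimes Q_j)^n$. Add these two bounds and use $|\hat\Psi-\bar\rho_0|+|\hat\Psi-\bar\rho_1|\ge|\bar\rho_1-\bar\rho_0|$. ∎

We use two further standard facts. First, if $\chi^2(Q_1\|Q_0)\le1/(4n)$, then

$$\mathrm{TV}(Q_0^n,Q_1^n)\le\tfrac12\sqrt{e^{1/4}-1}<\tfrac12.$$

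Second, for positive definite $\Sigma_*$, the map $\Sigma\mapsto\varphi_\Sigma/\varphi_{\Sigma_*}$ is smooth from $\{0\prec\Sigma\prec2\Sigma_*\}$ into $L_2(\varphi_{\Sigma_*})$. Indeed, every derivative is a polynomial times this ratio, and its square times $\varphi_{\Sigma_*}$ has a locally uniform Gaussian bound.

### C. Proof of Theorem 2

*Upper bounds.* Suppose $\varepsilon_\mu^2>\varepsilon_a+\varepsilon_b+\varepsilon_c$. Since $\rho$ is Lipschitz on $\mathcal S_K$, the average of $\rho(\hat\Sigma(X_i))$ has risk $O(n^{-1/2}+\varepsilon_a+\varepsilon_b+\varepsilon_c)=O(r_n)$. Otherwise, use $\hat\Psi^v$ when $\varepsilon_a\varepsilon_b\le\varepsilon_c^2$. The remaining possibility arises only in case (ii), where we use $\hat\Psi^{(k)}$ with $k=\lceil1/(2\delta)\rceil$.

For the lower bound, it suffices to treat each term of $r_n$ separately.

*The term $n^{-1/2}$.* Let $X$ take two values, at which the fitted correlations are $1/2$ and $-1/2$, and let all fits be exact. Then $\Psi_2$ is a Bernoulli probability minus $1/2$, for which the minimax error has order $n^{-1/2}$.

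*The mean term.* Let $s=\min(\varepsilon_\mu^2,\varepsilon_a)/4$. Under $\pi_0$, take $\Sigma=\Sigma_0+\mathrm{diag}(s,0)$. Under $\pi_1$, take $\Sigma=\Sigma_0$ and $m\sim N(0,\mathrm{diag}(s,0))$. Then $Q_0=Q_1$, while

$$|\bar\rho_1-\bar\rho_0|=\tfrac12\{1-(1+s)^{-1/2}\}\ge s/8.$$

The same construction applies to $b$.

Next let $s=\min(\varepsilon_\mu^2,\varepsilon_c)/4$. Under $\pi_0$, take $\Sigma=\Sigma_0-sJ$ and $m\sim N(0,s(I+J))$. Under $\pi_1$, take $\Sigma=\Sigma_0$ and $m\sim N(0,sI)$. Both mixtures are $N(0,\Sigma_0+sI)$, and $|\bar\rho_1-\bar\rho_0|=s$.

All these priors are admissible and respect the bound $\eta$. Lemma 1 gives the mean term.

*The last term.* We may assume $\varepsilon_a\varepsilon_b>0$. Put

$$\theta=\min\{1,\varepsilon_c/\sqrt{\varepsilon_a\varepsilon_b}\},\qquad\alpha=\theta\varepsilon_a/4,\qquad\beta=\theta\varepsilon_b/4.$$

Let $\omega$ be uniform on the unit sphere in $\mathbb R^3$, so that $\omega_1$ is uniform on $[-1,1]$. Define

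$$\pi_0:\ \Sigma=\Sigma_0+\begin{pmatrix}\alpha\omega_1&0\\0&\beta\omega_1\end{pmatrix},\qquad\pi_1:\ \Sigma=\Sigma_0+\begin{pmatrix}\alpha\omega_1&\sqrt{\alpha\beta}\,\omega_2\\\sqrt{\alpha\beta}\,\omega_2&-\beta\omega_1\end{pmatrix}.$$

For $t\in\mathbb R^2$, the quantity $t^\top(\Sigma-\Sigma_0)t$ under the two priors is, respectively,

$$(\alpha t_1^2+\beta t_2^2)\,\omega_1\qquad\text{and}\qquad(\alpha t_1^2-\beta t_2^2)\,\omega_1+2\sqrt{\alpha\beta}\,t_1t_2\,\omega_2.$$

These are linear forms in $\omega$ whose coefficient vectors have equal length. By rotation invariance, they have the same law. So $Q_0$ and $Q_1$ have the same characteristic function, and $Q_0=Q_1$.

The same display shows that both perturbations have operator norm at most $1/4$, so $\Sigma\in\mathcal S_4$. Both priors are admissible and respect the bound $\eta$.

Let $f(x)=(1+x)^{-1/2}$. Its power series shows that $f(-x)-f(x)\ge x$ on $[0,1)$. Using the symmetries $\omega_2\mapsto-\omega_2$ and $\omega_1\mapsto-\omega_1$,

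$$\bar\rho_0-\bar\rho_1=\tfrac14\mathrm E\big[\{f(-\alpha\omega_1)-f(\alpha\omega_1)\}\{f(-\beta\omega_1)-f(\beta\omega_1)\}\big]\ge\frac{\alpha\beta}{12}.$$

Since $\alpha\beta=\min(\varepsilon_a\varepsilon_b,\varepsilon_c^2)/16$, Lemma 1 completes the proof. ∎

### D. Proof of Theorem 3

Let $H=L_2(\varphi_{\Sigma_0})$ and $\ell_\Sigma=\varphi_\Sigma/\varphi_{\Sigma_0}$. Define the patch

$$B=\{\Sigma_0+\mathrm{diag}(x,y):|x|,|y|<1/8\}.$$

Consider the vector space of functionals

$$Lf=\sum_i\{p_if(\Sigma_i)+q_i\,\partial_cf(\Sigma_i)\},\qquad\Sigma_i\in B,\quad\sum_ip_i=0,$$

where the sums are finite.

**Lemma 2** *For every $M>0$, there is such an $L$ with $L\rho=1$ and $\|L\ell\|_H\le1/M$.*

**Proof.** If not, there is an $M$ with $|L\rho|\le M\|L\ell\|_H$ for all $L$. The map $L\ell\mapsto L\rho$ is then well defined, linear and bounded. By the Riesz theorem, there is $T\in H$ such that $g(\Sigma)=\int T\varphi_\Sigma$ satisfies $Lg=L\rho$ for all $L$. After adding a constant to $T$, we have

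$$g=\rho\quad\text{and}\quad\partial_cg=\partial_c\rho\qquad\text{on }B.\tag{6}$$

By Cauchy–Schwarz, the integral defining $g$ converges absolutely on the open set $\{0\prec\Sigma\prec2\Sigma_0\}$. As an exponential-family expectation, $g$ is real analytic there. It also satisfies $\Box g=0$.

Now consider

$$\Gamma(\Sigma)=\frac1{2\sqrt{ab-(c-1/2)^2}}+\arcsin\frac{c-1/2}{\sqrt{ab}}.$$

This equals $\pi\varphi_{\Sigma-J/2}(0)+\frac\pi2\int\mathrm{sgn}(uv)\,\varphi_{\Sigma-J/2}(u,v)\,du\,dv$, so $\Box\Gamma=0$. Direct evaluation shows that $\Gamma$ also satisfies (6).

For any solution of (1), we may replace $\partial_c^2$ by $4\partial_a\partial_b$. Hence (6) determines every Taylor coefficient at $\Sigma_0$, and $g=\Gamma$ near $\Sigma_0$.

Along the ray $t\Sigma_0$, we have $ab-(c-1/2)^2=(3t-1)(t+1)/4$. Analytic continuation gives $g(t\Sigma_0)=\Gamma(t\Sigma_0)$ for $1/3<t<2$. The right side tends to infinity as $t\downarrow1/3$, while the left side is continuous at $t=1/3$. This is a contradiction. ∎

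*Sufficiency.* If $\varepsilon_\mu^2>\varepsilon_v+\varepsilon_c$, average $\rho(\hat\Sigma(X_i))$. Otherwise use $\hat\Psi^v$ when $\varepsilon_v\le\varepsilon_c$, and $\hat\Psi^c$ when $\varepsilon_c<\varepsilon_v$.

*Necessity.* Theorem 2 handles the mean term. If the other term is not $O(n^{-1/2})$, pass to a subsequence along which

$$\sqrt n\,\varepsilon_v^2\to\infty\qquad\text{and}\qquad\sqrt n\,\varepsilon_v\varepsilon_c\to\infty.$$

Fix $M$, take $L$ from Lemma 2, and put

$$A=\sum_i(|p_i|+2|q_i|),\qquad\tau=\frac M{4\sqrt n},\qquad s=\frac{2\tau A}{\varepsilon_v^2}.$$

Then $s\to0$. Replace the derivatives in $L$ by differences, to obtain the signed measure

$$\nu=\sum_i\Big\{p_i\delta_{\Sigma_i}+\frac{q_i}s(\delta_{\Sigma_i+sJ}-\delta_{\Sigma_i})\Big\}.$$

It has total mass zero, and total variation at most $A/s$ once $s\le1$.

Let $\pi_1$ and $\pi_0$ be $\tau\nu^+$ and $\tau\nu^-$, each completed to a probability by an atom at $\Sigma_0$. Then $\pi_1-\pi_0=\tau\nu$. Each prior puts mass at most $\tau A/s=\varepsilon_v^2/2$ away from $\Sigma_0$. Under either prior, for large $n$,

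$$\mathrm E\Delta_a^2,\ \mathrm E\Delta_b^2\le\frac{\varepsilon_v^2}2,\qquad\mathrm E\Delta_c^2\le\frac{s^2\varepsilon_v^2}2=\frac{M^2A^2}{8n\varepsilon_v^2}\le\frac{\varepsilon_c^2}2.$$

Both priors are therefore admissible.

Since $s\to0$, we have $\int\rho\,d\nu\to1$, and $\int\ell_\Sigma\,d\nu\to L\ell$ in $H$. The density of $Q_0$ is at least $\varphi_{\Sigma_0}/2$. Hence

$$\bar\rho_1-\bar\rho_0=\tau(1+o(1)),\qquad\chi^2(Q_1\|Q_0)\le2\tau^2\Big\|\int\ell_\Sigma\,d\nu\Big\|_H^2\le\frac{1+o(1)}{8n}.$$

Lemma 1 gives $\liminf\sqrt n\,\mathcal R_n\ge M/16$ along the subsequence. Since $M$ is arbitrary, $\mathcal R_n$ is not $O(n^{-1/2})$. ∎

### E. Proof of Theorem 4

*Lower bound.* Theorem 2 gives the term $n^{-1/2}$, so we may assume $e\ge n^{-1/4}$. Let $\beta=e/16$ and $\alpha=\gamma n^{-1/4}$, where $\gamma\le1/32$ is a small constant. Then $\alpha\le16\gamma\beta\le\beta/2$. With $\omega$ uniform on the sphere, put $\Sigma_\omega=\Sigma_0+\mathrm{diag}(0,\beta\omega_1)$, and define

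$$\pi_0:\ \Sigma=\Sigma_\omega+\mathrm{diag}(2\alpha\omega_1,0),\qquad\pi_1:\ \Sigma=\Sigma_\omega+\sqrt{\alpha\beta}\,\omega_2J.$$

These priors are admissible for $(0,e,e,0)$ and $(0,0,e,e)$, respectively. In both, $\Sigma-\Sigma_0$ has operator norm at most $1/8$, so $\frac34\Sigma_0\preceq\Sigma\preceq\frac54\Sigma_0$.

Let $f$ be smooth on a neighborhood of this set of matrices, with real or Hilbert space values. Given $\omega_1$, the variable $\omega_2$ is symmetric with second moment $(1-\omega_1^2)/2$. Taylor's theorem gives

$$\begin{aligned}
\int f\,d\pi_0&=\mathrm Ef(\Sigma_\omega)+2\alpha\,\mathrm E[\omega_1\partial_af(\Sigma_\omega)]+O_f(\alpha^2),\\
\int f\,d\pi_1&=\mathrm Ef(\Sigma_\omega)+\tfrac14\alpha\beta\,\mathrm E[(1-\omega_1^2)\partial_c^2f(\Sigma_\omega)]+O_f(\alpha^2).
\end{aligned}$$

Integration by parts on $[-1,1]$ gives $\mathrm E[2\omega_1u(\omega_1)]=\mathrm E[(1-\omega_1^2)u'(\omega_1)]$ for smooth $u$. Therefore

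$$\int f\,d(\pi_0-\pi_1)=\alpha\beta\,\mathrm E[(1-\omega_1^2)\,\Box f(\Sigma_\omega)]+O_f(\alpha^2).\tag{7}$$

Take $f=\rho$ in (7). Since $\Box\rho(\Sigma_\omega)\ge1/10$, we obtain

$$\bar\rho_0-\bar\rho_1\ge\alpha\beta/15-O(\alpha^2)\ge\alpha\beta/30$$

for small enough $\gamma$.

Next take $f=\varphi_\Sigma/\varphi_{\Sigma_*}$ in $L_2(\varphi_{\Sigma_*})$, with $\Sigma_*=\frac34\Sigma_0$. By (1), the main term of (7) vanishes. Also $\varphi_\Sigma\ge\frac35\varphi_{\Sigma_*}$ on the support of the priors. Thus $\chi^2(Q_1\|Q_0)=O(\alpha^4)$, which is at most $1/(4n)$ for small enough $\gamma$.

Lemma 1 now gives a lower bound of order $\alpha\beta\asymp e\,n^{-1/4}$ on $\mathcal U_a\cup\mathcal U_c$, with known means.

*Upper bound.* The size of each variance error can be estimated from the data. Let

$$D_a=\cos(\sqrt2\,U)-2e^{-\hat a/2}\cos U+e^{-\hat a},\qquad d_a=\|e^{-a/2}-e^{-\hat a/2}\|_{L_2(P)},$$

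where powers of $e$ with a variance in the exponent denote the exponential function. By (5),

$$\mathrm E(D_a\mid X)=(e^{-a/2}-e^{-\hat a/2})^2+O(|m|^2).$$

Let $\hat d_a$ be the square root of the positive part of the sample average $\bar D_a$. Since $\varepsilon_\mu^2=n^{-1/2}$,

$$\mathrm E(\hat d_a-d_a)^2\le\mathrm E|\bar D_a-d_a^2|\lesssim n^{-1/2}.$$

Define $d_b$ and $\hat d_b$ in the same way. We have $d_a\le\varepsilon_a/2$ and $d_b\le\varepsilon_b/2$, so Cauchy–Schwarz gives

$$\mathrm E|\hat d_a\hat d_b-d_ad_b|\lesssim n^{-1/2}+e\,n^{-1/4}.\tag{8}$$

The proof of Theorem 1 shows that $\hat\Psi^v-\Psi_2=b_n+E_n$, where $b_n$ is the expectation of (2) and $\mathrm E|E_n|\lesssim n^{-1/2}$. The mean value theorem and Cauchy–Schwarz give $|b_n|\le C_1d_ad_b$, with $C_1=K^2\exp(K)$.

Let $\tilde\Psi$ be the projection of $\hat\Psi^c$ onto the interval

$$\mathcal I=[\hat\Psi^v-C_1\hat d_a\hat d_b,\ \hat\Psi^v+C_1\hat d_a\hat d_b].$$

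On $\mathcal U_a\cup\mathcal U_b$, we have $d_ad_b=0$, and hence

$$|\tilde\Psi-\Psi_2|\le|E_n|+C_1|\hat d_a\hat d_b-d_ad_b|.$$

On $\mathcal U_c$, we use the fact that projection is a contraction:

$$|\tilde\Psi-\Psi_2|\le|\hat\Psi^c-\Psi_2|+\mathrm{dist}(\Psi_2,\mathcal I)\le|\hat\Psi^c-\Psi_2|+|E_n|+C_1|\hat d_a\hat d_b-d_ad_b|.$$

Theorem 1 and (8) bound the risk in both cases. ∎

### F. Proof of Proposition 2

The proof of Lemma 1 applies unchanged to priors on non-normal conditional laws. Let $\alpha=\varepsilon_a/8$ and $\gamma=\varepsilon_c/8$. Let $\pi_1$ give equal weight to the two centered normals with covariance matrices

$$\Sigma_0\pm\{\mathrm{diag}(\alpha,0)-\gamma J\}.$$

Let $\pi_0$ be the point mass at their mixture, whose mean and covariance equal the fits exactly. Then $Q_0=Q_1$ and $\bar\rho_0=1/2$. With $f(x)=(1+x)^{-1/2}$,

$$\bar\rho_1=\tfrac14\{f(\alpha)+f(-\alpha)\}+\tfrac\gamma2\{f(-\alpha)-f(\alpha)\}\ge\tfrac12+\tfrac3{16}\alpha^2+\tfrac12\alpha\gamma.$$

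Exchanging $a$ and $b$ gives the remaining terms. ∎
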